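# Noise Variables in the *DD*-plot: Simplicial Depth, the Golden Ratio and the Bayes Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *DD*-classifier of Li, Cuesta-Albertos and Liu separates two classes by a curve in the plot of one depth against the other. We ask what happens when $k$ noise variables, independent of the data and of the class, are appended to every observation. We answer this as $k\to\infty$, for classes with densities and finite second moments, and for noise that is either normal or uniform in a ball. Mahalanobis depth and projection depth come to be governed by the Mahalanobis distance, and half-space depth by the Cramér transform. Simplicial depth, suitably rescaled, converges to a density. With normal noise this is the class density contracted about its mean by the golden ratio. With ball noise it is the class density itself, so a straight line in the *DD*-plot attains the Bayes risk in the limit, whatever the shapes of the classes. The corresponding polynomial classifier, trained on split samples, is Bayes consistent if $k$ grows slowly with the sample sizes.

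**Key words:** Bayes consistency, Cramér transform, data depth, *DD*-classifier, irrelevant variables, random simplex, simplicial depth.

## 1 Introduction

The *DD*-plot of Liu et al. (1999) replaces an observation by its depths with respect to two distributions. Li et al. (2012) turned it into a classifier by fitting a polynomial through the origin of the plot, and studied this classifier with Mahalanobis, projection, half-space and simplicial depth. They showed that, for unimodal elliptical classes, the Bayes rule is a curve in the plot. For other classes, two depth values need not carry the information that the Bayes rule uses.

Data sets often contain variables unrelated to the classification problem. The Bayes rule ignores them, but a depth measures centrality in all coordinates at once. It is therefore natural to ask what remains of the *DD*-plot when there are many such variables. One would expect them only to blur it. We show that they can also make it optimal.

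Suppose that the classes have densities and finite second moments. Append $k$ noise variables, either normal or uniform in a ball, and let $k\to\infty$. Our findings are as follows.

1. The rescaled simplicial depth of a class with density $f$ and mean $\mu$ converges to a multiple of $f(\mu+\lambda(x-\mu))$. Here $\lambda=(1+\sqrt5)/2$ for normal noise and $\lambda=1$ for ball noise.
2. With simplicial depth and ball noise, the risk of an explicit line in the *DD*-plot converges to the Bayes risk. So does the risk of a polynomial fitted on split samples, if $k$ grows slowly enough.
3. Half-space depth reduces to the Cramér transform. A line in its *DD*-plot is then Bayes optimal in the limit whenever the log likelihood ratio is affine.
4. Projection depth reduces to the Mahalanobis distance based on the ordinary mean and covariance.

The published Bayes optimality results that we know for these four depths all restrict the shapes of the classes. Ghosh and Chaudhuri (2005) and Li et al. (2012) assume ellipticity, and Lange et al. (2014) also treat mirror-image pairs. Consistency for general shapes has been obtained by changing the method. Paindaveine and Van Bever (2015) use depth to define nearest neighbors, Dutta et al. (2016) localize spatial depth, and Pokotylo and Mosler (2019) plot kernel density estimates. The closest result to our first finding concerns the local simplicial depth of Agostinelli and Romanazzi (2011), which counts only small simplices. Francisci et al. (2023) prove that, after rescaling, it converges to a power of the density as the permitted diameter shrinks. Here every simplex is counted, and the localization is caused by variables that contain no information about the data.

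Depths are known to degenerate in infinite dimensions (Dutta et al., 2011). They tend to zero in our setting too, and our results identify the factor that still depends on the observation. For normal vertices, Kabluchko and Zaporozhets (2020) give exact formulas for the probability that a random polytope contains a given point. We need asymptotics when some coordinates have an arbitrary density. Bounding half-space depth through the Cramér transform is classical; see Dyer et al. (1992) and, for recent comparisons, Pafis (2026). In our setting that bound becomes an exact limit after rescaling.

Section 2 fixes notation. Section 3 gives the limits of the four depths, and Section 4 draws the consequences for classification. Section 5 compares the depths on one example, and Section 6 concludes. Proofs are collected in the Appendix.

## 2 Background Material and Notation

For a distribution $H$ on $\mathbb R^p$ and a point $v$, we use the following depths.

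- The *simplicial depth* $SD_H(v)$ is the probability that $v$ lies in the convex hull of $p+1$ independent observations from $H$ (Liu, 1990). Its sample version is the fraction of closed sample simplices containing $v$.
- The *half-space depth* $HD_H(v)$ is the infimum of the probabilities of closed half-spaces containing $v$.
- The *Mahalanobis depth* is $MhD_H(v)=1/(1+Q_H(v))$. Here $Q_H(v)=(v-\mu_H)'\Sigma_H^{-1}(v-\mu_H)$, and $\mu_H$, $\Sigma_H$ are the mean and covariance matrix.
- The *projection depth* is $PD_H(v)=1/(1+O_H(v))$. Here $O_H(v)=\sup_{w\ne0}|w'v-\mathrm{Med}(w'V)|/\mathrm{MAD}(w'V)$ with $V\sim H$.

**Throughout the paper, $F$ and $G$ are distributions on $\mathbb R^d$ with densities $f$ and $g$ and finite second moments.** They are fixed, as are the prior probabilities $\pi_1,\pi_2>0$. The rule that assigns the set $A$ to $G$ has risk $\Delta(A)=\pi_1F(A)+\pi_2G(A^c)$. The Bayes risk is denoted by $\Delta^*$.

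The noise distribution $\nu_k$ on $\mathbb R^k$, with density $q_k$, is one of the following:

- *normal noise*, $\nu_k=N(0,I_k/k)$, for which we put $\lambda=\varphi=(1+\sqrt5)/2$;
- *ball noise*, uniform in the unit ball, for which we put $\lambda=1$.

The scale of the noise is immaterial, because all four depths are affine invariant. Put $p=d+k$, and write $D_F^k(x,z)$ for the depth of $(x,z)\in\mathbb R^p$ with respect to $F\times\nu_k$. The pair $F\times\nu_k$, $G\times\nu_k$ still has Bayes risk $\Delta^*$.

Call a sequence $z_k\in\mathbb R^k$ *typical* if $\|z_k\|\to1$ and, for ball noise, $\|z_k\|<1$. A limit that holds along all typical sequences holds uniformly on $\{z:q_k(z)>0,\ |\|z\|-1|\le k^{-1/4}\}$. The $\nu_k$-probability of this set tends to one.

## 3 Data Depth with Noise Variables

### 3.1 Simplicial depth

We begin with a heuristic. Suppose that $v=(x,z)$ lies in the simplex with vertices $V_i=(X_i,Z_i)$, $0\le i\le p$, and that $V_0$ has the largest barycentric weight. Then
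$$V_0=v+\sum_{i=1}^pt_i(v-V_i),\qquad t\in[0,1]^p. \tag{3.1}$$
If the $t_i$ are all small and have sum $\tau$, the other vertices average out, and
$$V_0\approx\big(\mu_F+(1+\tau)(x-\mu_F),\ (1+\tau)z\big).$$
The depth should therefore be proportional to the density at this one point.

The set of $t$ with sum $\tau$ has size proportional to $\tau^{p-1}$, so $\tau$ should nearly maximize $\tau^kq_k((1+\tau)z)$. For normal noise and $\|z\|=1$ this gives $\tau(1+\tau)=1$, that is, $1+\tau=\varphi$. For ball noise, the point $(1+\tau)z$ must stay in the ball, which forces $\tau\to0$.

To make this precise, let $Z_1,\dots,Z_p$ be independent with law $\nu_k$. Let $B$ be the $p\times k$ matrix with rows $(z-Z_i)'$, and put
$$J=\det(B'B)^{1/2},\qquad y=z+\sum_it_i(z-Z_i).$$
Take a $p\times d$ matrix whose columns are an orthonormal basis of $\ker B'$, and denote its rows by $a_1',\dots,a_p'$. Thus $\sum_ia_ia_i'=I_d$. The choice of basis will not matter. Let $\kappa_d$ be the expected absolute determinant of a $d\times d$ matrix of independent standard normal variables. For $z$ in the interior of the support of $\nu_k$, define
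$$c_k(z)=\kappa_d(p+1)\int_{[0,1]^p}E[Jq_k(y)]\,dt\in(0,\infty).$$
Let $M_k$ be the probability law of $(t,Z_1,\dots,Z_p)$ whose density with respect to $dt\times\nu_k^p$ is proportional to $Jq_k(y)$. Neither $c_k$ nor $M_k$ depends on $F$.

**Lemma 1** *If $X_1,\dots,X_p$ are independent with law $F$, then*
$$\frac{SD_F^k(x,z)}{c_k(z)}=\frac1{\kappa_d}\int E\left[\Big|\det\sum_ia_i(x-X_i)'\Big|\ f\Big(x+\sum_it_i(x-X_i)\Big)\right]dM_k .$$

We say that a sequence of random variables $\Xi_k$ tends to zero *exponentially* if, for each $\epsilon>0$, there is $c>0$ such that $P(|\Xi_k|>\epsilon)\le e^{-ck}$ for all large $k$.

**Lemma 2** *Along any typical sequence, the variable*
$$\Xi=\Big|1+\sum_it_i-\lambda\Big|+\|t\|+\max_i\|a_i\|+\Big\|\sum_ia_i\Big\|$$
*tends to zero exponentially under $M_k$.*

The first two terms of $\Xi$ justify the heuristic. The last two ensure that the determinant in Lemma 1 loses its dependence on $x$. This leads to our main result.

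**Theorem 3** *For every typical sequence $z_k$ and every compact $K\subset\mathbb R^d$,*
$$\int_K\left|\frac{SD_F^k(x,z_k)}{c_k(z_k)}-|\Sigma_F|^{1/2}f\big(\mu_F+\lambda(x-\mu_F)\big)\right|dx\longrightarrow0 .$$

No continuity or unimodality of $f$ is required. After multiplication by $\sqrt k$, any fixed number of coordinates of ball noise are asymptotically independent and standard normal. Simplicial depth nevertheless has different limits under the two kinds of noise.

### 3.2 The other three depths

Let $\sigma_k^2$ be the variance of one noise coordinate, which is $1/k$ or $1/(k+2)$. Let $U$ be that coordinate divided by $\sigma_k$, with distribution function $\Phi_k$ and MAD $b_k$. The Cramér transform of $F$ is
$$\Lambda_F^*(x)=\sup_{\xi\in\mathbb R^d}\big\{\xi'x-\log E_Fe^{\xi'X}\big\},$$
where the expectations may be infinite.

**Theorem 4** *Take either kind of noise and a typical sequence $z_k$, and put $R=\|z_k\|/\sigma_k$. For every $x$,*
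$$\frac1{MhD_F^k(x,z_k)}=1+R^2+Q_F(x), \tag{3.2}$$
$$\frac1{PD_F^k(x,z_k)}=1+\frac1{b_k}\left(R+\frac{Q_F(x)+o(1)}{2R}\right). \tag{3.3}$$
*For every $x$ not on the boundary of the convex hull of the support of $F$,*
$$\frac{HD_F^k(x,z_k)}{1-\Phi_k(R)}\longrightarrow e^{-\Lambda_F^*(x)}. \tag{3.4}$$

**Remark 5** Projection depth was the most resistant to contamination in the experiments of Li et al. (2012). The expansion (3.3), however, involves $\mu_F$ and $\Sigma_F$, which a small fixed fraction of outliers can move arbitrarily far. In this sense, sufficiently many irrelevant variables remove the protection given by the median and the MAD.

## 4 Properties of the *DD*-classifier with Noise Variables

Let $\Delta_k(a)$ be the risk of the rule that assigns $(x,z)$ to $G$ when $D_G^k(x,z)>aD_F^k(x,z)$.

**Theorem 6** *We have $\Delta_k(a^*)\to\Delta^*$ in each of the following cases.*

*(i) The depth is simplicial, the noise is ball noise, and $a^*=(\pi_1/\pi_2)(|\Sigma_G|/|\Sigma_F|)^{1/2}$.*

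*(ii) The depth is half-space depth, the noise is of either kind, $g(x)=e^{\gamma_0+\gamma'x}f(x)$ for some $\gamma_0$ and $\gamma$, and $a^*=\pi_1/\pi_2$.*

The best line can be described for all eight combinations of depth and noise. Define a score $T$ as follows.

| Depth | Score $T(x)$ |
|---|---|
| Mahalanobis or projection | $Q_F(x)-Q_G(x)$ |
| Half-space | $\Lambda_F^*(x)-\Lambda_G^*(x)$ |
| Simplicial | $\log g(\mu_G+\lambda(x-\mu_G))-\log f(\mu_F+\lambda(x-\mu_F))$ |

**Proposition 7** *Suppose that, under $F$ and under $G$, both terms of $T(X)$ are almost surely finite and $T(X)$ has a continuous distribution function. Then*
$$\inf_{a>0}\Delta_k(a)\longrightarrow\inf_{b\in\mathbb R}\Delta(\{T>b\}).$$

We now turn to independent training samples of sizes $m$ and $n$ from $F$ and $G$. Append independent ball noise to every training observation and to the observation to be classified. Given sample simplicial depths $\hat D_F$ and $\hat D_G$ in $\mathbb R^p$, consider the rules that assign $v$ to $G$ when
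$$\hat D_G(v)>\sum_{j=1}^{\ell}\alpha_j\hat D_F(v)^j. \tag{4.1}$$
As in Li et al. (2012), the degree $\ell\ge1$ is fixed, and the coefficients minimize the empirical misclassification rate weighted by $\pi_1$ and $\pi_2$.

**Theorem 8** *Let $m,n\to\infty$ and $k\to\infty$ with $k^{2k}\le\min(m,n)$. The expected risk of the fitted rule tends to $\Delta^*$ in each of the following cases.*

*(i) The depths are computed from one half of each sample, and the polynomial is fitted on the other halves.*

*(ii) The full samples are used for both steps, $\ell=1$, and $\log(g/f)(X)$ is almost surely finite with a continuous distribution function under both classes.*

**Remark 9** Applying $\arctan$ to each original coordinate preserves absolute continuity and the Bayes risk, and makes all moments finite. With this preliminary step, which gives up affine invariance, Theorem 8(i) applies to every pair of densities on $\mathbb R^d$.

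## 5 An Example

The differences among the scores in Section 4 can be as large as possible. Take $d=1$, equal priors, and
$$f(x)\propto\exp\{-x^2/2+A\cos(\pi x/\delta)\},\qquad g(x)=f(x-\delta).$$
These classes differ only in location, and their modes alternate.

**Proposition 10** *For every $\epsilon>0$ there are $A,\delta>0$ such that $\lim_k\inf_{a>0}\Delta_k(a)$ is less than $\epsilon$ for simplicial depth with ball noise, and greater than $1/2-\epsilon$ for each of the other seven combinations.*

## 6 Concluding Remarks

Irrelevant variables leave the Bayes rule unchanged, but they change what a depth measures. With many ball-noise variables, simplicial depth measures density. The *DD*-classifier can therefore be made Bayes consistent without shape assumptions, using the original depth and the original separating curves.

We do not propose adding noise as a practical method. Theorem 8 allows $k$ to grow only like $\log N/\log\log N$, where $N=\min(m,n)$, and we have proved no rate in Theorem 3. Also, Propositions 7 and 10 concern straight lines only. It remains open how much curved separators can recover in the other seven cases, and whether a bounded number of suitably distributed noise variables can achieve the effect of Theorem 6(i).

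## 7 Appendix

**Proof of Lemma 1** Given $V_1,\dots,V_p$, the point $v$ lies in the simplex, with $V_0$ carrying the largest barycentric weight, exactly when (3.1) holds. A tie for the largest weight means that some $t_i=1$, which has probability zero. Exchangeability and the change of variables (3.1) give
$$SD_F^k(v)=(p+1)\int_{[0,1]^p}E\Big[|\det(v-V_1,\dots,v-V_p)|\,f\Big(x+\sum_it_i(x-X_i)\Big)q_k(y)\Big]dt .$$
The matrix with rows $(v-V_i)'$ consists of $d$ columns followed by $B$. Projecting those $d$ columns onto $\ker B'$ shows that its absolute determinant is $J\,|\det\sum_ia_i(x-X_i)'|$. The lemma follows. ∎

**Proof of Lemma 2** We compare $M_k$ with a product measure by exponential tilting, as in Cramér's theorem. Throughout, $k$ is large.

*Step 1: the product measure.* Write $r=\|z\|$, $e=z/r$ and $Z_i=u_ie+W_i$ with $W_i\perp e$. Put $s_i=r-u_i$, so that
$$y=\Big(r+\sum_it_is_i\Big)e-\sum_it_iW_i .$$
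For normal noise, let
$$\theta=k\varphi,\qquad h(y)=\exp\{-k\|y-\varphi e\|^2/2\}.$$
For ball noise, let $\eta=1-r$ and
$$\theta=(k+k^{3/4})/\eta,\qquad h(y)=I_{\{\|y\|\le1\}}\exp\{-\theta(1-e'y)\}.$$
In both cases $\theta\ge k$, $k/\theta\to\lambda-1$ and $0\le h\le1$. Moreover,
$$q_k(y)=C_k\,h(y)\prod_i\exp(-\theta t_is_i),$$
where $C_k$ does not depend on $t$ or the $Z_i$. For ball noise, $C_k$ is $\exp(\theta\eta)$ divided by the volume of the unit ball.

Define
$$\omega(u)=\theta\int_0^1\exp\{-\theta t(r-u)\}\,dt,\qquad\bar\omega=E\,\omega(u_1),$$
with the expectation taken under $\nu_k$. Let $P^*$ make the pairs $(t_i,Z_i)$ independent, each with density $\theta\exp(-\theta t_is_i)q_k(Z_i)/\bar\omega$ on $[0,1]\times\mathbb R^k$. Then
$$dM_k=\frac{Jh}{E^*[Jh]}\,dP^*,\qquad c_k(z)=\kappa_d(p+1)C_k(\bar\omega/\theta)^pE^*[Jh]. \tag{7.1}$$
Under $P^*$, the law of $u_i$ is its original law reweighted by $\omega/\bar\omega$. Given $t$ and $u=(u_1,\dots,u_p)$, the $W_i$ are independent with their original conditional laws. In particular they are spherically symmetric in $e^\perp$, and $E^*[\|W_i\|^2\mid t,u]\le1$. Convergence statements in Steps 2–5 refer to $P^*$.

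*Step 2: the variables $u_i$.* On $[-1/2,1/2]$ we have $1/2\le\omega\le3$, so $\bar\omega\ge1/3$. Fix $\epsilon\in(0,1/2]$.

For normal noise, $\omega(u_1)\le\theta(1+\exp\{\theta(u_1-r)\})$. Hence
$$E[\omega(u_1);|u_1|>\epsilon]\le\theta\big(2\exp\{-k\epsilon^2/2\}+\exp\{k(\varphi^2/2-\varphi r)\}\big).$$
This is exponentially small, because $\varphi<2$ and $r\to1$.

For ball noise, $u_1$ has density $O(\sqrt k)(1-u_1^2)^{(k-1)/2}$. Where $s_1\ge\eta$, we have
$$\omega(u_1)\le1/s_1\le2/(1-u_1)\le4/(1-u_1^2).$$
Elsewhere $1-2\eta<u_1\le1$, and $\omega(u_1)\le\theta\exp(\theta\eta)\le2k\eta^{-1}\exp(2k)$. Thus
$$E[\omega(u_1);|u_1|>\epsilon]\le O(k^{3/2})\big[(1-\epsilon^2)^{(k-3)/2}+\exp(2k)(4\eta)^{(k-1)/2}\big].$$
This is exponentially small, because $\eta\to0$.

In both cases, therefore, $\max_i|u_i|$ and $\max_i|s_i-1|$ tend to zero exponentially.

Under $\nu_k$, the even moments of $u_1$ are at most those of $N(0,1/k)$, so $E\exp(ku_1^2/4)\le\sqrt2$. It follows that $E^*[\exp(ku_1^2/4);|u_1|\le1/2]\le9\sqrt2<\exp(3)$. Markov's inequality gives
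$$P^*\big(\|u\|>4,\ \max_i|u_i|\le1/2\big)\le\exp(3p-4k). \tag{7.2}$$

*Step 3: the weights $t_i$.* Condition on $u$, with $\max_i|u_i|\le1/2$. The variables $\xi_i=\theta t_is_i$ are then independent standard exponentials conditioned on $\xi_i\le\theta s_i$, and $\theta s_i\ge k/3$. Their joint law is within $p\exp(-k/3)$ in total variation of the unconditioned law.

Hence $k^{-1}\sum_i\xi_i-1$ and $k^{-1}\max_i\xi_i$ tend to zero exponentially. By Step 2 and $k/\theta\to\lambda-1$, so do $1+\sum_it_i-\lambda$ and $\|t\|^2\le\max_it_i\sum_it_i$. We also obtain
$$\sum_i\xi_i=k+O_P(\sqrt k),\qquad\|t\|^2=O_P(k/\theta^2). \tag{7.3}$$

*Step 4: the vectors $a_i$.* We may write $W_i=\beta_i\Gamma_i$, where the $\Gamma_i$ are independent $N(0,I_{k-1}/k)$ vectors in $e^\perp$, independent of $(t,u)$. For normal noise, $\beta_i=1$. For ball noise, $\beta_i=(1-u_i^2)^{1/2}\rho_i/\|\Gamma_i\|$, where the $\rho_i^{k-1}$ are further independent variables, uniform on $[0,1]$. By Step 2 and chi-square tail bounds, $\bar\beta=\max_i|\beta_i-1|$ tends to zero exponentially.

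The subspace $L=\{b\in\mathbb R^p:\sum_ib_i\Gamma_i=0\}$ has dimension $d+1$, is uniformly distributed, and is independent of $u$. (This standard fact also underlies the formulas of Kabluchko and Zaporozhets, 2020.) Let $\Pi$ be the orthogonal projection onto $L$. For a fixed unit vector $w$, the variable $\|\Pi w\|^2$ has the beta law with parameters $(d+1)/2$ and $(k-1)/2$, and so tends to zero exponentially.

Any unit vector $\alpha\in\ker B'$ satisfies $\sum_i\alpha_iW_i=0$ and $\sum_i\alpha_is_i=0$. The first equation says that $(\beta_i\alpha_i)_i\in L$. Consequently, for every $w\in\mathbb R^p$,
$$|\alpha'w|\le\bar\beta\|w\|+(1+\bar\beta)\|\Pi w\|. \tag{7.4}$$
The second equation says that $r\sum_i\alpha_i=\alpha'u$. With suprema over all such $\alpha$, we therefore have
$$\|a_i\|=\sup_\alpha|\alpha_i|,\qquad\Big\|\sum_ia_i\Big\|=r^{-1}\sup_\alpha|\alpha'u|.$$
Apply (7.4) to the $p$ coordinate vectors and to $u$, and use (7.2). Both $\max_i\|a_i\|$ and $\|\sum_ia_i\|$ tend to zero exponentially. Thus $\Xi\to0$ exponentially under $P^*$.

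*Step 5: returning to $M_k$.* We claim that
$$E^*J^2\le\exp\{-k+o(k)\},\qquad E^*[Jh]\ge\exp\{-k/2-o(k)\}. \tag{7.5}$$
By (7.1) and the Cauchy–Schwarz inequality, these bounds give
$$M_k(\Xi>\epsilon)\le\exp\{o(k)\}\,P^*(\Xi>\epsilon)^{1/2},$$
which proves the lemma.

The rows of $B$ are independent copies of $(s_1,-W_1)$. We have $E^*s_1^2=O(1)$: for ball noise $|s_1|\le2$, and for normal noise $u_1$ given $t_1$ is $N(\varphi t_1,1/k)$. The mean square determinant of $k$ independent copies of a random vector in $\mathbb R^k$ is $k!$ times the determinant of its second moment matrix. The Cauchy–Binet formula and spherical symmetry now yield
$$E^*J^2=\binom pk k!\,E^*s_1^2\left(\frac{E^*\|W_1\|^2}{k-1}\right)^{k-1}\le\exp\{-k+O(\log k)\}.$$

For the second bound, keep only the first $k$ rows of $B$. This gives
$$J\ge|\det(W_1,\dots,W_{k-1})|\,|s_k-w'W_k|,$$
where $w\in e^\perp$ solves $w'W_i=s_i$ for $i<k$. By the symmetry of $W_k$, the last factor is at least $|s_k|$ with probability at least $1/2$.

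The variable $k^{k-1}\det(\Gamma_1,\dots,\Gamma_{k-1})^2$ is a product of independent chi-square variables with $1,\dots,k-1$ degrees of freedom. Its logarithm is $\log(k-1)!+o_P(k)$. Since $\bar\beta\to0$ in probability,
$$|\det(W_1,\dots,W_{k-1})|=\exp\{-k/2+o_P(k)\}.$$

It remains to bound $h$. By (7.3), $\|\sum_it_iW_i\|^2=O_P(k/\theta^2)=O_P(1/\theta)$.

- For normal noise, $e'y=r+\theta^{-1}\sum_i\xi_i\to1+1/\varphi=\varphi$. Hence $\|y-\varphi e\|\to0$ in probability.
- For ball noise, $\theta(1-e'y)=\theta\eta-\sum_i\xi_i=k^{3/4}(1+o_P(1))$. With probability tending to one, $0<e'y<1$ and $\|y\|^2\le e'y+\|\sum_it_iW_i\|^2<1$.

In both cases $\log h(y)=o_P(k)$. So for every $\epsilon>0$, we have $Jh\ge\exp(-k/2-\epsilon k)$ with probability at least $1/3$ for large $k$. This proves (7.5). ∎

**Proof of Theorem 3** By translation, assume $\mu_F=0$. Fix $t$ and $a=(a_1,\dots,a_p)$, and put
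$$\tau=\sum_it_i,\qquad\bar a=\sum_ia_i,\qquad Y=\sum_ia_iX_i',\qquad\zeta=\sum_it_iX_i .$$
By Lemma 1, it suffices to show that $\int\mathcal E\,dM_k\to0$, where
$$\mathcal E(t,a)=\int_K\Big|E\big[|\det(\bar ax'-Y)|\,f((1+\tau)x-\zeta)\big]-\kappa_d|\Sigma_F|^{1/2}f(\lambda x)\Big|\,dx .$$

Expand a $j\times j$ minor of $Y$ by the Cauchy–Binet formula. The terms are orthogonal, because the $X_i$ are independent and centered. Since $\sum_ia_ia_i'=I_d$, the second moment of the minor is $j!$ times a principal minor of $\Sigma_F$. All minors of $Y$ are therefore bounded in $L^2$, uniformly in $a$ and $p$.

As $\bar ax'$ has rank at most one, it follows that
$$E\sup_{x\in K}\big||\det(\bar ax'-Y)|-|\det Y|\big|\le C\|\bar a\|,$$
with $C$ depending only on $F$ and $K$. Hence
$$\mathcal E\le C\|\bar a\|+C(E\Omega^2)^{1/2}+\big|E|\det Y|-\kappa_d|\Sigma_F|^{1/2}\big|, \tag{7.6}$$
where $\Omega=\int|f((1+\tau)x-\zeta)-f(\lambda x)|\,dx\le2$. Since $\|\bar a\|\le\sqrt p$, we always have $\mathcal E\le C'\sqrt p$.

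Now take any deterministic sequence of arrays $(t,a)$ along which $\Xi\to0$. Then $1+\tau\to\lambda$ and $E\|\zeta\|^2=\|t\|^2\operatorname{tr}\Sigma_F\to0$. Translations and dilations act continuously on $L^1$, so $E\Omega^2\to0$.

Since $\max_i\|a_i\|\to0$, Lindeberg's theorem shows that $Y$ converges in law to a matrix with independent $N(0,\Sigma_F)$ rows. The $L^2$ bound gives $E|\det Y|\to\kappa_d|\Sigma_F|^{1/2}$. By (7.6), $\mathcal E\to0$ along the sequence.

Thus for every $\epsilon>0$ there is $\epsilon'>0$ such that $\Xi\le\epsilon'$ implies $\mathcal E\le\epsilon$. By Lemma 2,
$$\int\mathcal E\,dM_k\le\epsilon+C'\sqrt p\,M_k(\Xi>\epsilon')=\epsilon+o(1).\qquad∎$$

**Proof of Theorem 4** Equation (3.2) holds because the covariance matrix is block diagonal.

*Projection depth.* Assume $\mu_F=0$, and let $X\sim F$ be independent of $U$. Write $\mathrm{Med}(\xi)$ and $\mathrm{MAD}(\xi)$ for the median and MAD of $\xi'X+U$. By spherical symmetry, the directions with a nonzero noise component give outlyingness $\sup_\xi\Psi(\xi)$, where
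$$\Psi(\xi)=\frac{R+|\xi'x-\mathrm{Med}(\xi)|}{\mathrm{MAD}(\xi)}.$$

Because $U$ is symmetric and unimodal, $\mathrm{MAD}(\xi)\ge b_k$, and $b_k\to b=\Phi^{-1}(3/4)$, where $\Phi$ is the standard normal distribution function. All sufficiently thin slabs have $F$-probability below $1/3$, so also $\mathrm{MAD}(\xi)\ge c\|\xi\|$ for some $c>0$. Finally, $|\mathrm{Med}(\xi)|\le(1+\xi'\Sigma_F\xi)^{1/2}$. It follows that
$$\Psi(\xi)\le R/\mathrm{MAD}(\xi)+C.$$
The same estimates bound the outlyingness in directions with no noise component. Since $R\to\infty$, those directions can be ignored.

Suppose that $\Psi(\xi_k)\ge\Psi(0)=R/b_k$. Then $\mathrm{MAD}(\xi_k)\to b$, so $(\xi_k,\mathrm{Med}(\xi_k))$ is bounded. Any limit point $(\xi,y_0)$ satisfies $P(|\xi'X+N-y_0|\le b)=1/2$, with $N$ standard normal and independent of $X$. This forces $\xi'X=y_0$ almost surely, and so $\xi=0$. Only sequences $\xi=\xi_k\to0$ need therefore be considered.

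For ball noise, $\Phi_k'(y)\propto(1-y^2/(k+2))_+^{(k-1)/2}$. Thus for either noise, $\Phi_k$ and its first two derivatives converge uniformly to those of $\Phi$. Taylor's formula and dominated convergence give, uniformly in $y$,
$$P(\xi'X+U\le y)=\Phi_k(y)+\tfrac12\Phi''(y)\,\xi'\Sigma_F\xi+o(\|\xi\|^2).$$
Using $\Phi''(0)=0$ and $\Phi''(b)=-b\Phi'(b)$, we obtain
$$\mathrm{Med}(\xi)=o(\|\xi\|^2),\qquad\mathrm{MAD}(\xi)=b_k\big(1+(\tfrac12+o(1))\,\xi'\Sigma_F\xi\big).$$
Therefore
$$b_k\Psi(\xi)=R+(1+o(1))|\xi'x|-(\tfrac12+o(1))R\,\xi'\Sigma_F\xi .$$
Since $|\xi'x|^2\le Q_F(x)\,\xi'\Sigma_F\xi$, this is at most $R+(Q_F(x)+o(1))/(2R)$. The choice $\xi=\Sigma_F^{-1}x/R$ attains that value, which proves (3.3).

*Half-space depth.* Outside the closed convex hull of the support, both sides of (3.4) vanish. Let $x$ be an interior point, so that $HD_F(x)>0$.

Let $S$ be the survival function of one noise coordinate, and let $\rho=-S'/S$. Put $r=\|z_k\|$, so that $S(r)=1-\Phi_k(R)$, and define
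$$H_k(y)=S\big(r-y/\rho(r)\big)/S(r).$$
This function is nondecreasing, and $H_k(y)\le e^y$ because $S$ is log-concave.

For normal noise, $\rho(r)\sim kr$ along typical sequences. For ball noise, $\rho(r)\sim(k+1)/(1-r^2)$, as one sees by inserting a factor $u\in[r,1]$ into $\int_r^1(1-u^2)^{(k-1)/2}du$. In both cases $\rho(r-y/\rho(r))/\rho(r)\to1$ uniformly for bounded $y$. Integrating in $y$ gives $H_k(y)\to e^y$ locally uniformly.

Among half-spaces whose normals have a given data component and a noise component of given length, the probability is smallest when the noise component points along $z_k$. Directions with a nonzero noise component therefore contribute
$$\inf_\xi E\,H_k\big(\xi'(X-x)\big)$$
to the ratio in (3.4). The remaining directions contribute $HD_F(x)/S(r)\to\infty$. The displayed infimum is at most $e^{-\Lambda_F^*(x)}\le1$.

For the lower bound, take near minimizers $\xi_k$. Suppose that $\|\xi_k\|\to\infty$ and $\xi_k/\|\xi_k\|\to\xi$ along a subsequence. The integrand then tends to infinity on the event $\xi'(X-x)>0$, which has positive probability. This contradicts Fatou's lemma, so $\xi_k$ is bounded. Along any subsequence with $\xi_k\to\xi$, Fatou's lemma gives the lower bound $Ee^{\xi'(X-x)}\ge e^{-\Lambda_F^*(x)}$. ∎

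**Proof of Theorem 6** Let $X\sim\pi_1F+\pi_2G$ and $Z\sim\nu_k$ be independent. Since $X$ has a density, Theorem 3 gives
$$\frac{SD_F^k(X,Z)}{c_k(Z)}\longrightarrow|\Sigma_F|^{1/2}f\big(\mu_F+\lambda(X-\mu_F)\big) \tag{7.7}$$
in probability, and likewise for $G$. The excess risk of any rule is at most the probability that it disagrees with the Bayes rule while $\pi_1f(X)\ne\pi_2g(X)$.

In case (i),
$$\frac{SD_G^k(X,Z)-a^*SD_F^k(X,Z)}{c_k(Z)}\longrightarrow\frac{|\Sigma_G|^{1/2}}{\pi_2}\big(\pi_2g(X)-\pi_1f(X)\big),$$
so that probability tends to zero.

In case (ii), the classes have the same support. Almost surely $X$ is interior to its convex hull, where both Cramér transforms are finite. From $E_Ge^{\xi'X}=e^{\gamma_0}E_Fe^{(\xi+\gamma)'X}$ we get $\Lambda_G^*(x)=\Lambda_F^*(x)-\gamma_0-\gamma'x$. By (3.4), $HD_G^k(X,Z)/HD_F^k(X,Z)\to g(X)/f(X)$ in probability, and the result follows. ∎

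**Proof of Proposition 7** Let $L_k=\log(D_G^k/D_F^k)(X,Z)$. By Theorem 4, (7.7) and $R^2/k\to1$, each of the following converges to $T(X)$ in probability under both classes:

- $kL_k$, for Mahalanobis depth;
- $2kL_k$, for projection depth;
- $L_k$, for half-space depth;
- $L_k-\frac12\log(|\Sigma_G|/|\Sigma_F|)$, for simplicial depth.

The limiting distribution functions are continuous, so the distribution functions converge uniformly. The risks therefore converge uniformly over all thresholds, and so do their infima. ∎

**Proof of Theorem 8** With probability tending to one, $1/(k\log k)\le1-\|Z\|\le k^{-1/4}$, and then $\theta\le2k^2\log k$. The unit ball has volume $k^{-k/2}\exp\{O(k)\}$. By (7.1), (7.5) and $\bar\omega\ge1/3$, on this event
$$\log c_k(Z)\ge-\tfrac32k\log k-O(k\log\log k).$$
Since $\min(m,n)\ge k^{2k}$, it follows that
$$\min(m,n)\,c_k(Z)/p\longrightarrow\infty\quad\text{in probability}. \tag{7.8}$$

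A $U$-statistic of order $j$ based on $N$ observations has variance at most $j/N$ times the variance of its kernel (Hoeffding, 1948). If $\hat D_F$ uses $N\ge m/3$ observations, then for fixed $v=(x,z)$,
$$E\left(\frac{\hat D_F(v)-SD_F^k(v)}{c_k(z)}\right)^2\le\frac{p+1}{Nc_k(z)}\cdot\frac{SD_F^k(v)}{c_k(z)}.$$
At a new observation, the right side tends to zero in probability by (7.7) and (7.8). Thus (7.7) holds with $\hat D_F$ in place of $SD_F^k$, and likewise for $G$. As in Theorem 6(i), the expected risk of the rule $\hat D_G>a^*\hat D_F$ tends to $\Delta^*$.

(i) Condition on the first halves of the samples. The sets (4.1) are positivity sets of functions in a vector space of dimension at most $\ell+1$. They therefore have VC dimension at most $\ell+1$ (Devroye et al., 1996, Theorem 13.9). By the Vapnik–Chervonenkis inequality, the expected supremum of the absolute difference between their empirical and true risks tends to zero, uniformly in the conditioning. The family contains the line of slope $a^*$, which proves the claim.

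(ii) At a training point $V$ from the first class,
$$\hat D_F(V)=\frac{p+1}m+\Big(1-\frac{p+1}m\Big)\tilde D_F(V),$$
where $\tilde D_F$ is computed without $V$. The second class is similar. By (7.8), the convergence established above also holds at a training point.

Hence, at training points and at a new observation alike, $\hat D_G/\hat D_F$ converges in probability to $L=(|\Sigma_G|/|\Sigma_F|)^{1/2}g/f$. For each slope $a$, the empirical and true error rates in each class therefore converge in probability to those of $\{L>a\}$. These rates are monotone in $a$, and their limits are continuous distribution or survival functions. The convergence is thus uniform in $a$. Since $\min_a\Delta(\{L>a\})=\Delta^*$, the result follows. ∎

**Proof of Proposition 10** For Mahalanobis and projection depth, $T$ is linear and increasing. For half-space depth, $T(x)=\Lambda_F^*(x)-\Lambda_F^*(x-\delta)$. This is strictly increasing, because $F$ has full support and all exponential moments, so that $\Lambda_F^*$ is finite and strictly convex. Proposition 7 applies in these six cases, and the sets $\{T>b\}$ are half-lines, empty, or all of $\mathbb R$. Their risks are at least $(1-\delta\sup f)/2\ge(1-\delta e^{2A})/2$.

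For simplicial depth,
$$T(x)=\lambda^2(\delta x-\delta^2/2)+A\big[\cos(\pi\lambda x/\delta-\pi\lambda)-\cos(\pi\lambda x/\delta)\big].$$
This is analytic and nonconstant, so Proposition 7 applies again.

Fix $A$ and let $\delta\to0$. If $N$ is standard normal, the pair $(\pi N/\delta,\pi\varphi N/\delta)$, taken modulo $2\pi$, converges to the uniform law on the torus. Indeed, its nontrivial Fourier coefficients are $\exp\{-\pi^2(i+j\varphi)^2/(2\delta^2)\}$ with integers $(i,j)\ne(0,0)$, and $\varphi$ is irrational.

The law $F$ is obtained from that of $N$ by reweighting with a positive continuous function of the first angle. Under $F$, therefore, the first angle has limiting density proportional to $e^{A\cos(\cdot)}$, and the second is uniform in the limit. Under $G$, the angles are shifted by $\pi$ and $\pi\varphi$.

For $\lambda=\varphi$, the score $T(X)$ thus has the same continuous limit law under both classes, and the best threshold risk tends to $1/2$. For $\lambda=1$, the best threshold risk is $\Delta^*$. This is at most the risk of $\{\cos(\pi x/\delta)<0\}$, whose limit as $\delta\to0$ is less than $\epsilon$ when $A$ is large. Choose $A$ first and then $\delta$. ∎
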